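# Relay Copies versus Waiting Destinations in the Joint Spread of Influence and Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SIR-SI model of Venkatramanan and Kumar, in which an item of content and interest in it both spread through homogeneous Poisson meetings among $N$ mobile nodes. If every initially interested node has the content, nobody ever waits for it. We ask how many copies to uninterested nodes (relays) are needed when some initially interested nodes have been missed. For supercritical spread of interest, we determine up to constant factors the least expected number of nodes that wait, for every copy budget and over all adaptive policies. With fixed numbers $m\ge1$ of served and $k\ge1$ of missed initial nodes, this number is $o(N)$ if and only if the budget is of larger order than $N/\log N$. Linear budgets lower its exponent linearly, up to an explicit critical budget. For fixed $m,k$ we also optimize the cost made up of target time and wasted copies, on the event that the target is reachable. The least expected excess over the unavoidable delay is asymptotic to an explicit multiple of $\log\log N/\log N$. The best time-threshold policy, which is optimal in the fluid limit, has excess of order $(\log N)^{-m/(m+1)}$.

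## 1 Introduction

A chance meeting between two users of mobile devices can carry both a recommendation and the item recommended. Venkatramanan and Kumar [1] built the SIR-SI model on this observation. Interest spreads as an SIR epidemic, which turns *relays* (uninterested nodes) into *destinations*. The content is always copied to destinations, while copying to relays is controlled.

It is noted in [1] that relays are unnecessary if all initial destinations have the content, since each later destination gets it from the node that converted it. A provider, however, may not know all its early adopters. A single missed one starts a chain of recommendations that travels without the content. In this paper we ask how many relay copies it takes to make up for the omission.

*Literature Survey:* In [1] (see also the journal version [2]) a positive fraction of the nodes is initially interested, and a time-threshold policy is shown to be optimal for the limiting o.d.e. A variant in which influence is broadcast appears in [3]. Singh et al. [4] solve the forwarding problem for a fixed set of destinations and obtain an asymptotically optimal open-loop policy under fluid scaling. Shakkottai and Johari [5] treat growing demand without relays, and Malandrino et al. [6] push content ahead of a cascade to reduce peak cellular load. Correa et al. [7] study the value of adaptivity for a single rumor with a deadline. We know of no earlier determination of the tradeoff studied here.

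Three ideas from probability underlie our analysis. The scale $1/\log N$ is familiar from percolation on trees of logarithmic height (Bertoin [8]). Exponents that are ratios of growth rates occur for uncontrolled competing epidemics [9], [10]. Our change of measure is a form of size-biasing, as in Lyons, Pemantle and Peres [11]. In our setting the tree of recommendations is cut by a second epidemic, which interacts with it and is adaptively controlled.

*Contributions:* We work with the finite stochastic system and assume that the spread of interest is supercritical.

1. We find the least expected number of waiting destinations up to constant factors, uniformly in $N$, the budget and the sizes of both initial sets (Theorem 1).
2. For initial sets of fixed size, this gives a threshold at $N/\log N$ copies and a second transition at an explicit linear budget (Theorem 2).
3. For initial sets of fixed size and the cost of [1], we find the optimal excess cost with its leading constant (Theorem 3). Time-threshold policies miss it by an unbounded factor, whose order we determine (Theorem 4).

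*Outline:* Section 2 describes the model. Section 3 treats copying under a budget, and Section 4 treats the cost of [1]. Supporting lemmas are proved in the appendices.

## 2 Partly Served Initial Destinations: The SIR-SI Model

### 2.1 System Evolution

Each pair of nodes meets at the points of an independent Poisson process of rate $\lambda/N$. An infectious destination converts a relay that it meets with probability $\Gamma\in(0,1]$, and becomes non-infectious (recovers) at rate $\beta>0$. New destinations are infectious.

Call a node that has the content a *holder*. At a meeting, influence acts first. A holder then copies to the other node if that node is a destination, and with probability $\sigma(t)$ if it is a relay. A *policy* is any predictable process $\sigma(t)\in[0,1]$, so it may use the whole history and independent randomization. The spread of interest does not depend on the policy.

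Initially there are $n=m+k\le N$ infectious destinations, of which $m\ge1$ are holders and $k\ge1$ are not. All other nodes are relays without the content. We use the following counts.

- $A$, $D$ and $S=N-A$ count destinations, infectious destinations and relays.
- $X$ and $Y$ count the destinations and the relays that are holders, and $Z=X+Y$.
- $U$ counts the infectious destinations without the content, which we call *unserved*.
- $R$ counts the copies made to relays so far.
- $W$ counts the destinations that have had to *wait* so far. These are the $k$ missed nodes and all nodes that lack the content at the end of the meeting that converts them.

Thus $U\le A-X\le W\le A$ and $Y\le R\le Z$. We write $a,s,x,y,z$ for $A,S,X,Y,Z$ divided by $N$. The transitions of [1] are as follows.

| Type | Event | Rate | Changes |
|---|---|---|---|
| 1 | unserved node converts a non-holder | $\lambda\Gamma U(s-y)$ | $A,D,U,W$: $+1$ |
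| 2 | unserved node converts a holder | $\lambda\Gamma Uy$ | $A,D$: $+1$; $X$: $+2$; $U,Y$: $-1$ |
| 3 | unserved node meets a holder, no conversion | $\lambda U(z-\Gamma y)$ | $X$: $+1$; $U$: $-1$ |
| 4 | holder converts a non-holder | $\lambda\Gamma(D-U)(s-y)$ | $A,D,X$: $+1$ |
| 5 | holder converts a holder | $\lambda\Gamma(D-U)y$ | $A,D,X$: $+1$; $Y$: $-1$ |
| 6 | copy to a non-infectious destination | $\lambda(A-X-U)z$ | $X$: $+1$ |
| 7 | unserved node recovers | $\beta U$ | $D,U$: $-1$ |
| 8 | holder recovers | $\beta(D-U)$ | $D$: $-1$ |
| 9 | copy to a relay | $\sigma\lambda(s-y)(Z-\Gamma(D-U))$ | $Y,R$: $+1$ |

**Throughout, we assume $r:=\lambda\Gamma-\beta>0$.** Note that $r<\lambda$. Put
$$q=\frac{\beta}{\lambda\Gamma},\qquad \mu=\lambda(1+\Gamma),\qquad \delta^*=\frac r\mu<\frac12,\qquad \kappa=\mu\Big(\frac1r-\frac1\lambda\Big),\qquad \ell=\log N .$$
Let $a_\infty$ be the positive root of $a=-q\log(1-a)$, the final size of a large outbreak started from few nodes. Define
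$$t_0=\frac1\lambda\log\frac Nm,\qquad t_1=\frac1r\log\frac Nn .$$
These are the time scales on which flooded content and interest, respectively, become widespread.

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. They depend only on $\lambda,\Gamma,\beta$ and on other quantities declared fixed. In proofs, $N$ is large.

### 2.2 Drift Equations

Let $\mathcal GF$ be the drift of $F$, that is, the sum over transitions of rate times increment. The table gives
$$\mathcal GU=\rho U,\qquad \rho=r-\lambda\Gamma a-\lambda x-\mu y,\qquad r-\mu(a+y)\le\rho\le r-\mu z. \tag{1}$$
The process $Z$ increases by unit jumps at rate at most $\lambda z(N-Z)$, with equality when $\sigma=1$. Also $\mathcal GD\le rD$ and $\mathcal GA\le\lambda\Gamma D$, and there are at most $N$ recoveries. Hence
$$\mathbb EA(t)\le Cne^{rt},\qquad \mathbb EZ(t)\le me^{\lambda t},\qquad \mathbb E\int_0^\infty D\,dt\le N/\beta. \tag{2}$$
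Let $Q=U/D$, with $Q=0$ when $D=0$.

**Lemma 1.** *Under any policy, $\mathcal GQ\le-\lambda zQ$. For every stopping time $\zeta$,*
$$\mathbb EW(\infty)\le\mathbb EW(\zeta)+N\,\mathbb E[Q(\zeta);\zeta<\infty]. \tag{3}$$

*Proof.* A conversion changes $Q$ by $(\Delta U-Q)/(D+1)$. Conversions therefore contribute $-2\lambda\Gamma yU/(D+1)\le-\lambda\Gamma yQ$ to the drift. Type 3 contributes $-\lambda(z-\Gamma y)Q$. Recoveries contribute zero if $D\ge2$ and at most zero otherwise. This proves the first claim.

Each of these three contributions is nonpositive, and a conversion changes $QS$ by $(S-1)\Delta Q-Q$. Hence $\mathcal G(QS)\le-\lambda\Gamma Us\le-\mathcal GW$. Optional stopping for the bounded supermartingale $W+QS$ gives (3). ∎

## 3 Copying under a Budget: The Waiting Destinations

### 3.1 The Optimization Problem

A policy has *budget* $K$ if $R(\infty)\le K$ almost surely. Let $V(K)$ be the infimum of $\mathbb EW(\infty)$ over such policies. The *count-threshold* policy with threshold $K$ uses $\sigma=1$ while $R<K$, and $\sigma=0$ afterwards. Put
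$$\delta=\frac KN,\qquad g(t)=rt-\mu\delta\,(t-t_0)^+,\qquad \bar\delta=\frac12\Big(\delta^*+\frac12\Big).$$

**Theorem 1.** *For all $m,k\ge1$ with $m+k\le N$, and all integers $0\le K\le N$,*
$$V(K)\asymp k\Big(1+\int_0^{t_1}e^{g(t)}\,dt\Big), \tag{4}$$
*with constants depending only on $\lambda,\Gamma,\beta$. The count-threshold policy with threshold $\min(K,\lfloor\bar\delta N\rfloor)$ attains this order.*

*Proof.* For bounded $N$, both sides lie between positive constants. For large $N$ we use the size-biased law $\tilde{\mathbb P}$ of Appendix B. For nonnegative $F$ determined by the history up to time $t$, it satisfies
$$\mathbb E[U(t)F]=k\,\tilde{\mathbb E}\big[Fe^{\int_0^t\rho}\big]. \tag{5}$$

*Lower bound.* Take any policy with budget $K$. Lemma 4 and $y\le\min(z,\delta)$ give, for $t\le t_1$,
$$\int_0^t\tilde{\mathbb E}(a+y)\le C+\delta(t-t_0)^+.$$
By (1), (5) and Jensen's inequality, $\mathbb EU(t)\ge cke^{g(t)}$ for $t\le t_1$. Every node that recovers while unserved is counted in $W$. Thus $\mathbb EW(\infty)\ge\max\big(k,\beta\int_0^\infty\mathbb EU\,dt\big)$, which gives the lower bound.

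*Upper bound.* Since $\mu\bar\delta>r$, the right side of (4) is of order $ke^{r\min(t_0,t_1)}$ for all $K\ge\lfloor\bar\delta N\rfloor$. We may therefore assume $K\le\bar\delta N$ and use the count-threshold policy.

Let $\chi$ be the stopping time of Lemma 2 with $\bar a=a_\infty/2$. It is finite with probability at most $Ce^{-c\sqrt N}$. With $\epsilon$ as in Lemma 5, put
$$\zeta_0=\inf\{t:Z\ge K\},\qquad \zeta_1=\chi\wedge\inf\{t:D\ge\epsilon N\}. \tag{6}$$
If $D(\zeta_1)\ge\epsilon N$, then $NQ(\zeta_1)\le W(\zeta_1)/\epsilon$. So (3) gives $\mathbb EW(\infty)\le C\,\mathbb EW(\zeta_1)+C$. By $\mathcal GW\le\lambda\Gamma U$, (1) and (5),
$$\mathbb EW(\zeta_1)\le k+\lambda\Gamma k\,\tilde{\mathbb E}\int_0^{\zeta_1}e^{rt-\mu\delta(t-\zeta_0)^+}dt .$$
Let $\xi=\max(0,\zeta_0-t_0,\zeta_1-t_1)$. The last integral increases with both $\zeta_0$ and $\zeta_1$, so it is at most
$$\int_0^{t_1+\xi}e^{rt-\mu\delta(t-t_0-\xi)^+}dt\le e^{r\xi}\Big(\frac1r+\int_0^{t_1}e^{g(t)}dt\Big).$$
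Lemma 5 gives $\tilde{\mathbb E}e^{r\xi}\le C$, which completes the proof. ∎

### 3.2 Effect of the Budget

**Theorem 2.** *Fix $m,k\ge1$. Uniformly in $0\le K\le N$, with $\delta=K/N$,*
$$V(K)\asymp N^{\max(1-\kappa\delta,\;r/\lambda)}\,\min\Big(\log N,\frac1{|\delta-\delta^*|}\Big).$$
*In particular, $V(K)=o(N)$ if and only if $K\log N/N\to\infty$.*

*Proof.* The part of (4) up to time $t_0$ is of order $N^{r/\lambda}$. The rest is $ke^{rt_0}\int_0^He^{ht}dt$, where $h=\mu(\delta^*-\delta)$ and $H=t_1-t_0=(1/r-1/\lambda)\ell+O(1)$. Now use $\int_0^He^{ht}dt\asymp e^{h^+H}\min(H,1/|h|)$ and $1-\kappa\delta^*=r/\lambda$. ∎

*Remarks:* Without relays, one missed node makes order $N$ destinations wait in expectation. Copying to a fraction $\delta$ of the nodes lowers the growth rate of the unserved population by about $\mu\delta$. This small reduction acts throughout the lead time $t_1-t_0$, which is of order $\log N$. In the fluid regime of [1] the lead time is bounded, so the effect does not appear.

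For example, take $\lambda=1$, $\Gamma=0.8$ and $\beta=0.4$, so that $\kappa=2.7$ and $\delta^*=2/9$. A budget of $0.1N$ leaves order $N^{0.73}$ destinations waiting. Any fixed fraction above $2/9$ leaves order $N^{0.4}$, which an unlimited budget cannot improve.

It is essential that influence travels by meetings. Suppose conversions occurred at the same rates but by broadcast. A convert would then have the content only if it had received it as a relay, so $W(\infty)\ge A(\infty)-m-K$. In a large outbreak, any budget $o(N)$ would leave almost all destinations waiting.

## 4 Target Time and Wasted Copies

### 4.1 The Optimization Problem

Fix $m,k\ge1$, $\alpha\in(0,1)$ and $\psi>0$, and put $\theta=\alpha a_\infty$. Define
$$T_A=\inf\{t:a(t)\ge\theta\},\qquad T_X=\inf\{t:x(t)\ge\theta\},\qquad \mathcal O=\{T_A<\infty\}.$$
The cost of [1] is $T_X+\psi y(T_X)$. In the stochastic system the target is reachable only on $\mathcal O$. Moreover $T_X\ge T_A$, and no policy affects $T_A$. We therefore minimize the *excess cost*
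$$J(\sigma)=\mathbb E\big[T_X-T_A+\psi y(T_X);\ \mathcal O\big].$$
Different policies are coupled through the same meetings, influence outcomes and recoveries. We write $Z^f=Nz^f$ for the number of holders under flooding, $\sigma\equiv1$.

### 4.2 Optimal Control

**Theorem 3.** *For fixed $m,k,\alpha,\psi$, as $N\to\infty$,*
$$\inf_\sigma J(\sigma)\sim\frac{\psi(1-\alpha a_\infty)(1-q^k)}{\kappa}\cdot\frac{\log\log N}{\log N}.$$
*This is attained asymptotically by copying to relays while $U>0$ and $R<K^*$, where $K^*=\lceil N\log\log N/(\kappa\log N)\rceil$.*

*Proof. Upper bound.* Once $U=0$, it stays zero and $W$ is constant. Stopping at that moment therefore does not change $W(\infty)$, and Theorems 1 and 2 give $\mathbb EW(\infty)\le CN/\ell$.

We bound the delay by Lemma 6. If $U(t_0)=0$, then $W(\infty)\le A(t_0)$, and by (2) this event contributes $O(\ell N^{r/\lambda-1})$ to the bound. Otherwise $Z(t_0)\ge\min(K^*,Z^f(t_0))$. Here $K^*\ge N/\ell$, and Lemma 3 gives $\mathbb E\log^+\frac1{\ell z^f(t_0)}\le C\ell^{-m}$. Hence $\mathbb E[T_X-T_A;\mathcal O]=O(1/\ell)$.

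Next we bound the wasted copies. If copying is still in progress at $t_0$, then $Z^f(t_0)\le K^*+A(t_0)$. This has probability $o(1)$ by Lemma 3 and (2). Also $s(t_0)\to1$ in probability. By Lemma 7(a), on $\mathcal O$ and outside an event of probability $o(1)$,
$$y(T_X)\le y(T_A)\le(1-\theta+o(1))K^*/N.$$
We always have $Y\le K^*$. For fixed $u$, the event $U(u)=0$ implies $R(\infty)\le Z(u)$. Therefore
$$\mathbb E[y(T_X);\mathcal O]\le\frac{me^{\lambda u}}N+\frac{K^*}N\big((1-\theta)\,\mathbb P(U(u)>0)+o(1)\big).$$
By the birth–death approximation in Appendix C, $\mathbb P(U(u)>0)$ tends to $1-q^k$ as $N\to\infty$ and then $u\to\infty$.

*Lower bound.* Fix a small $\eta>0$, put $\delta_N=(1-\eta)\log\ell/(\kappa\ell)$, and take any policy. Apply Lemma 8 to the policy that follows it until $R\ge\delta_NN$ and then stops copying to relays. The two agree until that time. For the original policy we obtain $p_1+p_2\ge1-q^k-\eta$, where
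$$p_1=\mathbb P(\mathcal O,\ R(T_A)\ge\delta_NN),\qquad p_2=\mathbb P(\mathcal O,\ U(T_A)\ge cN\ell^{\eta-1}).$$
Lemma 6 gives $J\ge cp_2\ell^{\eta-1}$. So either $J\ge\psi\delta_N$, or $p_2=O(\ell^{-\eta}\log\ell)$. In the second case Lemma 7(b) gives
$$J\ge\psi(1-\theta)\delta_N\,(1-q^k-\eta-o(1)).$$
Let $\eta\to0$. ∎

### 4.3 Copying to Relays: Count Thresholds vs. Time Thresholds

For deterministic $\tau\in[0,\infty]$, let $\sigma_\tau(t)=\mathbf 1\{t<\tau\}$. This is the class shown in [1] to contain an optimal control for the o.d.e.

**Theorem 4.** *For fixed $m,k,\alpha,\psi$, as $N\to\infty$,*
$$\inf_\tau J(\sigma_\tau)\asymp(\log N)^{-m/(m+1)}.$$
*The best time threshold thus exceeds the optimal excess cost by a factor of order $(\log N)^{1/(m+1)}/\log\log N$.*

*Proof.* Put $v=\ell^{-m/(m+1)}$ and $\tau^*=\lambda^{-1}\log(vN)$. Then $\tau^*\le t_0$ and $(\ell v)^{-m}=v$. Lemma 3 gives
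$$\mathbb P(\ell z^f(\tau^*)\le u)\le Cvu^m\qquad(u>0). \tag{7}$$

*Upper bound.* Take $\tau=\tau^*$. By (2), $\mathbb E[y(T_X);\mathcal O]\le\mathbb Ez(\tau^*)\le mv$. Let $t_2=(t_0+t_1)/2$. Lemma 1 and (7) give
$$\mathbb EQ(t_2)\le\mathbb Ee^{-c\ell z(\tau^*)}\le Cv.$$
By (2) and (3), $\mathbb EW(\infty)\le\mathbb EA(t_2)+CvN\le CvN$. Since $z(t_0)\ge z(\tau^*)$, (7) also gives $\mathbb E\log^+\frac1{\ell z(t_0)}\le Cv$. Lemma 6 now yields $J(\sigma_{\tau^*})\le Cv$.

*Lower bound for $\tau\ge\tau^*$.* We have $R(\tau^*)\ge Z^f(\tau^*)-A(\tau^*)$ and $\mathbb EA(\tau^*)=o(vN)$. Lemma 8 with budget zero shows that $\mathbb P(\mathcal O)$ is bounded away from zero. By (7), for a small enough constant $c'>0$,
$$\mathbb P(\mathcal O,\ R(T_A)\ge c'vN)\ge\mathbb P(\mathcal O)-C(2c')^m-o(1)\ge c.$$
Lemma 7(b) gives $J(\sigma_\tau)\ge cv$.

*Lower bound for $\tau<\tau^*$.* Put $u_N=\lambda^{-1}\log(\ell v)$. Let $\mathcal H$ be the event that both of the following hold.

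- During $[0,1]$, no initial destination meets anyone, the $m$ holders recover, and the other $k$ do not.
- During $[1,1+u_N]$, the $m$ holders meet nobody.

Then $\mathbb P(\mathcal H)\ge ce^{-m\lambda u_N}=cv$, and
$$\mathbb E[R(\infty)\mid\mathcal H]\le me^{\lambda(\tau^*-u_N)}=mN/\ell.$$
Given $\mathcal H$, the process from time 1 is the variant allowed in Lemma 8. Truncate the policy at budget $C'N/\ell$. For a large constant $C'$, this changes the run with conditional probability at most $(1-q^k)/4$. Lemma 8 with $\eta=(1-q^k)/2$ then gives
$$\mathbb P(\mathcal O,\ U(T_A)\ge cN\mid\mathcal H)\ge(1-q^k)/4.$$
By Lemma 6, $J(\sigma_\tau)\ge c\,\mathbb P(\mathcal H)\ge cv$. ∎

*Remark:* Theorem 4 does not contradict [1], whose optimality theorem concerns the o.d.e. With few initial holders, the number of copies present at a given time stays random as $N$ grows. A time threshold must make extra copies to guard against a slow start, while a count threshold adjusts to it.

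## 5 Conclusions

We determined how relay copies trade against waiting in the supercritical SIR-SI model when some initial destinations lack the content. For initial sets of fixed size, a vanishing fraction of relays spares almost everyone from waiting, and the threshold is $N/\log N$ copies. In the same regime, a count-threshold rule asymptotically minimizes the excess in the cost of [1], and time thresholds do not. Theorems 1, 2 and 4 give orders of magnitude without leading constants. All our results assume homogeneous meetings and memoryless influence, and we have not treated the general threshold distributions of [1].

## Appendix A: Interest and Flooding

**Lemma 2.** *Fix $\bar a\in(0,a_\infty)$, and allow up to $N^{1/4}$ initial destinations to be non-infectious. There is a constant $C_1\ge1$ such that*
$$\chi=\inf\{t:\ a\le\bar a\ \text{ and }\ A>C_1D+\sqrt N\}$$
*satisfies $\mathbb P(\chi<\infty)\le Ce^{-c\sqrt N}$.*

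*Proof.* While $A=j$ and $D>0$, recoveries and conversions have rates in the ratio $q:(1-j/N)$. So there are independent geometric variables $G_j$, with means $q/(1-j/N)$, such that at most $G_j$ recoveries occur while $A=j$.

For $j\le\bar aN$, the average of the first $j$ means is at most $-q\log(1-\bar a)/\bar a+O(1/N)$. Since $\bar a<a_\infty$, this is at most $1-3c_1$ for some $c_1>0$. These variables have a uniformly bounded exponential moment, so Chernoff's bound gives
$$\mathbb P\big(G_1+\dots+G_j>(1-2c_1)j\big)\le e^{-cj}.$$
Take the union over $\sqrt N\le j\le\bar aN$. Outside it, $D\ge2c_1A-N^{1/4}\ge c_1A$ whenever $\sqrt N\le A\le\bar aN$. Set $C_1=1/c_1$. ∎

**Lemma 3.** *Fix $m$. For $0\le t\le t_0$ and $u>0$, we have $\mathbb P(z^f(t)\le u)\le C(uNe^{-\lambda t})^m$.*

*Proof.* It suffices to treat $j=\lfloor uN\rfloor\in[m,N/2]$. The holding times $E_i$ of $Z^f$ are independent exponentials with rates $\nu_i=\lambda i(N-i)/N$. Conditioning on all of them except $E_m$ gives
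$$\mathbb P(E_m+\dots+E_j>t)\le e^{-\nu_mt}\prod_{i=m+1}^j(1-\nu_m/\nu_i)^{-1}.$$
Since $\nu_m/\nu_i\le m/i+2m/N$, the product is at most $Cj^m$. Also $e^{-\nu_mt}\le Ce^{-m\lambda t}$ for $t\le t_0$. ∎

## Appendix B: The Size-Biased Process

We use Girsanov's theorem for point processes [12, Ch. VI]. If bounded intensities $\nu_i$ are multiplied by bounded nonnegative predictable factors $h_i$, then the new law on $[0,t]$ has density
$$\Big(\prod_{\text{jumps}}h_i\Big)\exp\Big(-\int_0^t\sum_i(h_i-1)\nu_i\Big).$$
Define $\tilde{\mathbb P}$ by multiplying the rate of each transition by $(U+\Delta U)/U$. Then $U\ge1$ at all times under $\tilde{\mathbb P}$. By (1) the density is $k^{-1}U(t)e^{-\int_0^t\rho}$, which proves (5). The table gives the following rates under $\tilde{\mathbb P}$.

- Conversions occur at rate $\lambda\Gamma\big((D+1)s-2y\big)$.
- Recoveries occur at rate $\beta(D-1)$.
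- $Z$ increases at rate at most $\lambda z(N-1-Z)$, with equality when $\sigma=1$.

We write $\tilde{\mathcal G}$ for the drift under these rates.

**Lemma 4.** *Under any policy, $\tilde{\mathbb E}A(t)\le Cne^{rt}$ and $\tilde{\mathbb E}Z(t)\le me^{\lambda t}$.*

*Proof.* Integrate $\tilde{\mathcal G}D\le rD+\lambda\Gamma+\beta$, $\tilde{\mathcal G}A\le\lambda\Gamma(D+1)$ and $\tilde{\mathcal G}Z\le\lambda Z$. ∎

**Lemma 5.** *There is $\epsilon>0$, depending only on $\lambda,\Gamma,\beta$, with the following property. Under the count-threshold policy with $K\le\bar\delta N$, the times in (6) satisfy $\tilde{\mathbb E}e^{r\zeta_0}\le Ce^{rt_0}$ and $\tilde{\mathbb E}e^{r\zeta_1}\le Ce^{rt_1}$.*

*Proof.* Before $\zeta_0$ we have $\sigma=1$, so $Z$ is a pure birth process with rates $\tilde\nu_j=\lambda j(N-1-j)/N$. For $1\le j<K$, the ratio $r/\tilde\nu_j$ is bounded away from 1 because $r<\lambda$. It is also at most $r/(\lambda j)+C/N$. Hence
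$$\tilde{\mathbb E}e^{r\zeta_0}=\prod_{j=m}^{K-1}(1-r/\tilde\nu_j)^{-1}\le C(N/m)^{r/\lambda}=Ce^{rt_0}.$$

For the second bound, take $\epsilon\le\bar a/(2C_1)$. We may assume $n<\epsilon N$, since otherwise $\zeta_1=0$. Before $\zeta_1$ we have $A\le C_1D+\sqrt N$. Indeed, this inequality and $D<\epsilon N$ imply $A+1\le\bar aN$, so it can first fail only at time $\chi$.

Let $\iota=\frac12-\bar\delta\in(0,1)$, so that $1-2y\ge2\iota$. Before $\zeta_1$,
$$(D+1)a\le2C_1D^2/N+2D/\sqrt N\le\iota+CD^2/N.$$
The conversion rate is therefore at least $\lambda\Gamma(D+\iota)-CD^2/N$, with $C$ independent of $\epsilon$.

With $w=q+(1-q)u$, define
$$f(j)=\int_0^1u^{\iota-1}w^{j-1}\,du\qquad(j\ge1).$$
Using $u\le w\le e^{-(1-q)(1-u)}$ and splitting the integral at $1/2$, we get
$$1/j\le f(j)\le C/j,\qquad 0\le f(j)-f(j+1)\le C/j^2.$$
Since $\beta=\lambda\Gamma q$ and $r=\lambda\Gamma(1-q)$, substitution gives
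$$\begin{aligned}&\lambda\Gamma(j+\iota)\big(f(j+1)-f(j)\big)+\beta(j-1)\big(f(j-1)-f(j)\big)+rf(j)\\&\qquad=-r\int_0^1\frac{d}{du}\big[u^\iota(1-u)w^{j-1}\big]\,du=0,\end{aligned}$$
where the second term is absent for $j=1$. Thus, before $\zeta_1$,
$$\tilde{\mathcal G}f(D)\le-rf(D)+C_2/N,$$
with $C_2$ independent of $\epsilon$. It follows that $e^{rt}\big(f(D)-C_2/(rN)\big)$, stopped at $\zeta_1$, is a supermartingale under $\tilde{\mathbb P}$.

Up to and including $\zeta_1$ we have $D\le2\epsilon N$. Choose $\epsilon$ so that also $1/(2\epsilon)\ge1+C_2/r$. Then $f(D)-C_2/(rN)\ge1/N$ on this interval, and
$$\tilde{\mathbb E}e^{r(t\wedge\zeta_1)}\le Nf(n)\le CN/n=Ce^{rt_1}.$$
Let $t\to\infty$. ∎

## Appendix C: Delay, Waste and Survival of the Unserved

Here $m,k,\alpha,\psi$ are fixed, and $\chi$ is the time of Lemma 2 for a fixed $\bar a\in(\theta,a_\infty)$. All estimates are uniform over policies.

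*Birth–death approximation.* Let $\hat U$ be the linear birth–death process with individual birth rate $\lambda\Gamma$ and death rate $\beta$, started from $k$. It survives with probability $1-q^k$. Moreover $e^{-rt}\hat U(t)$ converges almost surely, and the limit is almost surely positive on survival [13, Ch. III]. The individual rates of $U$ differ from those of $\hat U$ by $O(a+z)$, and $A(u)$ and $Z(u)$ are tight for fixed $u$ by (2). So $U$ and $\hat U$ can be coupled to agree on $[0,u]$ with probability $1-o(1)$.

**Lemma 6.** *Under any policy,*
$$\frac{\mathbb E[U(T_A);\mathcal O]}{2\lambda N}\le\mathbb E[T_X-T_A;\mathcal O]\le C\,\mathbb E\Big[\frac{W(\infty)}N\Big(1+\log^+\frac1{\ell z(t_0)}\Big)\Big]+CN^{-c}.$$

*Proof.* We have $\mathcal GX\le2\lambda N$. On $\mathcal O$,
$$X(T_X)-X(T_A)\ge A(T_A)-X(T_A)\ge U(T_A).$$
Optional stopping gives the lower bound.

For the upper bound, note that $X$ jumps at rate $\lambda z(A-X)+\lambda\Gamma(D-U)s$. On $[T_A,T_X\wedge\chi)$ this rate is at least $cX$. To see this, if $a>\bar a$, use $A-X\ge(\bar a-\theta)N$. If $a\le\bar a$, use $A-X\ge U$, $s\ge1-\bar a$ and $D\ge cN$. Given the history at $T_A$, the expected length of this interval is thus at most
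$$C\sum_{j=X(T_A)}^{A(T_A)-1}\frac1j\le C\,\frac{W(T_A)}N\log\frac{eN}{X(T_A)}. \tag{8}$$
The inequality follows by treating $X(T_A)\ge A(T_A)/2$ and its complement separately. The jump rate is at least $\lambda/N$ throughout $[T_A,T_X)$, so the time after $\chi$ contributes at most $\lambda^{-1}N^2\,\mathbb P(\chi<\infty)$.

It remains to bound the logarithm in (8). Let $T'=t_0\vee\inf\{t:A\ge2\sqrt N\}$. Apply the first bound in (2) from time 0 and from the time $A$ reaches $2\sqrt N$. Since $r<\lambda$, Markov's inequality gives
$$\mathbb P(\mathcal O,\ T_A<T'+c\ell)\le CN^{-c}.$$

On $[T',T_A\wedge\chi)$ we have $D\ge A/(2C_1)$. Let $M$ be the martingale part of $Q$, started from zero at $T'$ and stopped at $T_A\wedge\chi$. Since $Q$ jumps by $O(1/D)$ at rate $O(D)$, the predictable quadratic variation of $M$ grows at rate at most $C/D\le C\lambda\Gamma Ds/A^2$. Now $\lambda\Gamma Ds$ is the jump rate of $A$, so Doob's inequality gives
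$$\mathbb E\sup M^2\le C\sum_{j\ge\sqrt N}j^{-2}\le CN^{-1/2}.$$
Hence $\sup|M|\le N^{-1/8}$ outside an event of probability $O(N^{-1/4})$.

By Lemma 1, $dQ\le-\lambda z(t_0)Q\,dt+dM$ on this interval. Integrating, we find that on $\mathcal O$, outside an event of probability $CN^{-c}$,
$$X(T_A)\ge(1-Q(T_A))D(T_A)\ge cN\big(1-e^{-c\ell z(t_0)}-2N^{-1/8}\big).$$
If $\ell z(t_0)\ge N^{-1/9}$, this implies
$$\log\frac{eN}{X(T_A)}\le C\Big(1+\log^+\frac1{\ell z(t_0)}\Big).$$
Otherwise the same bound follows from $X(T_A)\ge1$. The exceptional event contributes $O(\ell N^{-c})$ to the expectation of (8). ∎

**Lemma 7.** *(a) With probability $1-o(1)$, at all times with $a(t)\le\bar a$,*
$$\Big|y(t)-\frac{s(t)}N\int_0^t\frac{dR(u)}{s(u)}\Big|\le N^{-1/3}.$$
*(b) If $1/\ell\le\delta_N\to0$, then*
$$J(\sigma)\ge\psi(1-\theta)\delta_N\big(\mathbb P(\mathcal O,\ R(T_A)\ge\delta_NN)-o(1)\big).$$

*Proof.* (a) The process $Y/S-\int dR/S$ jumps only at conversions. The converted relay is a holder with probability $Y/S$, so these jumps have mean zero. Stopped when $a$ exceeds $\bar a$, the process is a martingale with at most $N$ jumps, each of size $O(1/N)$. Doob's inequality proves the claim.

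(b) Work on the event in the statement. If $T_X-T_A\ge\psi\delta_N$, the delay alone gives the required cost. Otherwise $a(T_X)\le a(T_A+\psi\delta_N)$. Since $\mathcal GA\le\lambda N$, the latter is at most $\theta+\sqrt{\delta_N}$ outside an event of probability $o(1)$. Outside a further event of probability $o(1)$, part (a) gives
$$y(T_X)\ge(1-\theta-\sqrt{\delta_N})\,\delta_N-N^{-1/3}.$$
Taking expectations proves (b). ∎

**Lemma 8.** *For every $\eta>0$ there is $c_\eta>0$ with the following property. If $\delta=\delta_N\to0$, then for large $N$ every policy with budget $\delta N$ satisfies*
$$\mathbb P\big(\mathcal O,\ U(T_A)\ge c_\eta N^{1-\kappa\delta}\big)\ge1-q^k-\eta.$$
*The same holds if the $m$ initial holders are non-infectious and meet nobody during a deterministic initial interval.*

*Proof.* In the variant, the drift coefficient of $U$ during the initial interval is $\rho=r-\lambda\Gamma a$. We use only the bounds $r-\mu(a+y)\le\rho\le r$, together with (2), Lemma 2 and the birth–death approximation. These hold in both cases.

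Let $\Lambda(t)=\int_0^t\rho$. Then $L=Ue^{-\Lambda}$ is a martingale with mean $k$. Put $\hat g(t)=g(t)-\mu t/\sqrt N$, which has slope at least $r/2$ for large $N$. If $\chi=\infty$, then for all finite $t\le T_A$,
$$\Lambda(t)\ge\hat g(t)-\mu I,\qquad I=\frac{C_1}N\int_0^\infty D\,dt+\int_0^{t_0}z\,dt.$$
By (2), $\mathbb EI\le C$ and $\mathbb P(T_A<t_1-h)\le Ce^{-rh}$. Choose a constant $h$ so that the event
$$\mathcal E=\{\chi=\infty,\ \mu I<h,\ T_A\ge t_1-h\}$$
has probability at least $1-\eta/3$. Let $\chi'=\inf\{t:\Lambda(t)\le\hat g(t)-h\}$. On $\mathcal E$ we have $\chi'\ge T_A$.

The process $U$ makes unit jumps at rate $O(U)$. Before $\chi'$, the predictable quadratic variation of $L$ therefore grows at rate at most $CUe^{-2\Lambda}\le Ce^{h-rt/2}L$. By Doob's inequality,
$$\mathbb E\sup_{t\ge u}\big|L(t\wedge\chi')-L(u\wedge\chi')\big|^2\le Ce^{h-ru/2}. \tag{9}$$

Since $L(u)\ge e^{-ru}U(u)$, the birth–death approximation gives $c'>0$ such that, for every large fixed $u$ and then all large $N$,
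$$\mathbb P(L(u)\ge2c')\ge1-q^k-\eta/3.$$
Take $u$ so large that the deviation in (9) exceeds $c'$ with probability at most $\eta/3$. With probability at least $1-q^k-\eta$, the event $\mathcal E$ then holds and $L(t)\ge c'$ for all finite $t\in[u,T_A]$. As $U$ eventually vanishes, this forces $T_A<\infty$. On this event,
$$U(T_A)\ge c'e^{\hat g(t_1-h)-h}\ge c_\eta N^{1-\kappa\delta}.\qquad∎$$
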